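# The Exact Sample Complexity of Efficiently Learning Linear Separators under Bounded Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary in the bounded (Massart) noise model can only make labels cleaner than random classification noise of the same rate $\eta$. Awasthi, Balcan, Haghtalab and Urner showed that this is enough to mislead averaging and hinge loss minimization, even under the uniform distribution over the unit ball in $\mathbb R^d$. We ask how many extra examples it costs the best learner.

For every $\eta<1/2$ and every sufficiently small angle to the target, we prove that it costs nothing, to leading order in $d$. We give an $O(d^2)$-time algorithm that tolerates arbitrary bounded noise with as few examples as the Bayes-optimal learner needs for random noise. When $\eta\le 0.31$, this holds along the whole learning curve. In high dimension, $c(\eta)d/\epsilon$ examples therefore suffice to disagree with the target on at most an $\epsilon$ fraction of points, where $c(\eta)\le 1/(\sqrt2(1-2\eta)^2)$ is explicit and optimal. We also show that the two noise models separate when the learner is judged by excess error: in that measure, bounded noise is strictly harder at every positive noise rate.

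## 1 Introduction

**Overview.** Let $x$ be uniform on the unit ball in $\mathbb R^d$, and let its label $\operatorname{sign}(w^*\cdot x)$ be flipped with an unknown probability $\eta(x)\le\eta<1/2$. Awasthi et al. [ABHU15] gave the first polynomial-time algorithm that learns $w^*$ to arbitrary accuracy in this model, for a small constant $\eta$. They also showed that Servedio's Average algorithm [Ser01], which succeeds under random classification noise ($\eta(x)\equiv\eta$), fails once the adversary removes some of the noise. Is this only a weakness of particular algorithms, or does selective cleaning make the target harder to find? Bounds that ignore constant factors cannot settle the question, so we study the exact sample complexity.

**Motivation.** For random noise the exact answer is known. As $d\to\infty$, reaching angle $\theta$ from $w^*$ takes $(\alpha^*(\theta)+o(1))d$ examples, for an explicit function $\alpha^*$, and approximate message passing attains this curve [OH91, Ran11, BKM+19].

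There are reasons to doubt that the curve survives bounded noise. The learner cannot put the missing noise back, because it does not know $\eta(x)$. Message passing computes a sequence of weighted averages, starting with Average itself, and the adversary can bias every one of them. Moreover, in community detection, an adversary who only helps is known to shift the information-theoretic threshold [MPW16].

**Our Results.** Write $\beta=1-2\eta$. Our main result (Theorem 1) is that any $\alpha>\alpha^*(\theta)$ examples per dimension suffice under arbitrary bounded noise, in time linear in the size of the input, whenever
$$\tan^2\theta\le\beta/3\qquad\text{or}\qquad\cos^2\theta<2\beta(1+\beta).$$
The first condition covers all small errors at every noise rate. The second covers every $\theta$ when $\eta\le0.31$. For the remaining parameters we do not determine the exact answer, but we show that the adversary costs at most a factor $1/\cos^2\theta$.

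Like the algorithm of [ABHU15], ours concentrates on examples near its current decision boundary. It uses only weighted averages, and it reuses the same sample in every step. The error of such an average consists of sampling noise and a bias chosen by the adversary. Our main idea is to measure progress in a norm that discounts the bias. With a discount of one half, an exact identity shows that every label the adversary cleans helps the learner. Reaching the curve $\alpha^*$ exactly requires a smaller discount. The adversary can then do some damage, but we show that its own bias pays for it.

The angle is the right measure for this equivalence. In Section 5 we prove that the optimal excess error is strictly larger under bounded noise than under random noise.

All our results fix $\eta$ and $\theta$ and take $d$ large. The constant in the running time and the required dimension depend on these parameters, and we have not tried to make them practical.

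**Related Work.** The result of [ABHU15] has been extended to all $\eta<1/2$ and to log-concave and other marginals [ABHZ16, YZ17, DKTZ20, ZSA20]. For the uniform distribution, Yan and Zhang [YZ17] efficiently reach disagreement $\epsilon$ with $\tilde O(d/(\beta^3\epsilon))$ examples, where the hidden factors include powers of $\log d$. Empirical risk minimization needs $\tilde O(d/(\beta^2\epsilon))$ examples [MN06] but is not known to be efficient. These bounds hold in every dimension. To our knowledge, the optimal constant was not known for any learner, efficient or not.

For arbitrary marginals, the usual goal is error $\eta+\epsilon$ [DGT19]. Under a margin assumption, the best efficient bounds for the two noise models agree up to logarithmic factors [CKST24, DZ24]. Ivkov and Schramm [IS24] make message passing robust in a different model, where a small part of the input matrix is corrupted.

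We borrow several tools. Our weights are those of message passing for random noise [Ran11, BKM+19]. Withholding data to restore independence is the cavity method [Méz89], which we implement by cross-fitting [CCD+18]. Lemma 2 is a weak regularity lemma in the style of [FK99], and our final selection step follows [AFHN16]. Choosing a direction along which cleaner labels only help is a recurring idea in work on bounded noise [DGT19, DKTZ20]. Here it has to account for the sampling noise too, with no loss in the constant.

## 2 Preliminaries

A bijective rescaling of the radius maps the uniform distribution on the ball to $N(0,I_d)$ and preserves all homogeneous halfspaces. We therefore take $x\sim N(0,I_d)$. Fix $0<\eta<1/2$ and $\beta=1-2\eta$. A label $y\in\{-1,1\}$ has *$\eta$-bounded noise* with respect to a unit vector $w^*$ if
$$f(x):=\mathbb E[y\mid x]=b(x)\operatorname{sign}(w^*\cdot x),\qquad \beta\le b(x)\le1 .$$
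Random classification noise is the case $b\equiv\beta$. The *angle* of a vector always means its angle with $w^*$. A halfspace of angle $\theta$ disagrees with $w^*$ with probability $\theta/\pi$, and its excess error lies between $\beta\theta/\pi$ and $\theta/\pi$. Running times count real arithmetic operations and evaluations of standard scalar functions.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Define
$$M(z)=\beta(2\Phi(z)-1),\qquad h(z)=\frac{M'(z)}{1-M(z)^2},\qquad g(y,z)=h(z)\,(y-M(z)).$$
The function $g$ is bounded and Lipschitz in $z$. Put $j=hM'$ and
$$J(v)=\mathbb E_{z\sim N(0,v)}\,j(z),\qquad J_\infty=\frac1{\sqrt{2\pi}}\int j(z)\,dz,\qquad \alpha^*(\theta)=\frac{\cos^2\theta}{J(\cot^2\theta)} .$$
The following facts are proved in Appendix A.

**Lemma 1.**

(a) We have $h'+zh=2Mh^2$, and $0\le Mh\le\frac23\beta^2z$ for $z\ge0$. In particular, $h$ decreases in $|z|$ if $\beta\le1/2$.

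(b) $J(v)$ is decreasing, $\sqrt v\,J(v)$ increases to $J_\infty$, and
$$J(v)\ge\frac{2\beta^2}{\pi\sqrt{1+2v}},\qquad \Big(1+\frac1v\Big)\sqrt v\,J(v)\ge J_\infty .$$

Thus $\alpha^*$ is continuous and strictly decreasing on $(0,\pi/2)$, and
$$\cos^2\theta\cdot\frac{\cot\theta}{J_\infty}\ \le\ \alpha^*(\theta)\ \le\ \frac{\cot\theta}{J_\infty}. \tag{1}$$

## 3 A Sample-Optimal Efficient Algorithm for Massart Noise

**Theorem 1.** *Fix $0<\eta<1/2$, $0<\theta<\pi/2$ and $\delta>0$. Suppose that one of the following holds:*

1. *$\alpha>\cot\theta/J_\infty$;*
2. *$\alpha>\alpha^*(\theta)$ and $\cos^2\theta<2\beta(1+\beta)$;*
3. *$\alpha>\alpha^*(\theta)$ and $\tan^2\theta\le\beta/3$.*

*Then Algorithm 1, with suitable constant parameters, uses at most $\alpha d$ examples and $O(d^2)$ time. For all $d\ge d_0(\eta,\theta,\alpha,\delta)$ and every distribution with $\eta$-bounded noise, its output has angle at most $\theta$ with probability at least $1-\delta$.*

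Parts 2 and 3 are optimal by Theorem 2 below. By (1), part 1 is within a factor $1/\cos^2\theta$ of optimal. Taking $\theta=\pi\epsilon$, it shows that $c(\eta)d/\epsilon$ examples suffice for disagreement $\epsilon$, where
$$c(\eta)=\frac1{\pi J_\infty}\le\frac1{\sqrt2\,\beta^2}.$$
No smaller constant works as $\epsilon\to0$. As $\eta\to0$, $c(\eta)$ tends to the constant $0.442$ of the noiseless Bayes rule [OH91].

> **Algorithm 1: Cross-Fitted Weighted Averaging**
>
> **Input:** $n$ training examples and $n_0$ validation examples.
>
> **Parameters:** Integers $L$ and $K$, and a threshold $H$.
>
> 1. Split the training examples into folds $I_1,\dots,I_K$ of equal size.
> 2. A *program* is a sequence of at most $L$ triples $(a_k,a_k',c_k)$ with entries in the grid $\{i/L: i\in\mathbb Z,\ |i|\le L^2\}$. For each program and each $S\subseteq[K]$, set $m_0(S)=0$ and compute
> $$V_k(S)=\frac1d\sum_{l\in S}\sum_{i\in I_l}g\big(y_i,\ c_k\,m_k(S\setminus l)\cdot x_i\big)\,x_i,\qquad m_{k+1}(S)=a_km_k(S)+a_k'V_k(S).$$
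> The program's output is its last iterate at $S=[K]$.
> 3. Normalize the nonzero outputs. For each unordered pair $u\ne u'$, sum the labels of the validation examples with $(u-u')\cdot x\ge H|u-u'|$. Declare $u$ the winner if the sum is positive, and $u'$ otherwise.
>
> **Output:** A vector with the most wins.

There are constantly many programs and sets $S$, so the running time is $O(nd)$. We ignore rounding of sample sizes. Until the final step of the proof we write $n=\alpha d$, and we abbreviate $m_k=m_k([K])$ and $V_k=V_k([K])$.

**Overview of our analysis.** It suffices to show that one program succeeds, and we may choose that program with full knowledge of the noise. Lemma 2 confines the adversary to a subspace of constant dimension. Lemma 3 shows that the sampling noise of $V_k$ is almost orthogonal to this subspace, and is no longer than it would be on a fresh sample. Lemma 4 then reduces progress to an inequality about three Gaussian variables. Lemmas 5–7 prove that inequality, and Lemma 8 handles the selection step.

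### Proof of Theorem 1 and related lemmas

**Lemma 2.** *For every $\nu>0$ there is a subspace containing $w^*$, of dimension at most $1+2/\nu^2$, whose orthogonal projection $P$ has the following property. With $\bar f=\mathbb E[f\mid Px]$,*
$$|\mathbb E[(f-\bar f)\chi]|\le\nu\|\chi\|_2$$
*for every function $\chi$ that depends on $x$ through two linear forms.*

*Proof.* Start with the span of $w^*$. If some $\chi$ violates the bound, add its two directions. The new conditional expectation is at $L^2$ distance more than $\nu$ from the old one, so $\|\bar f\|_2^2$ grows by more than $\nu^2$. This happens at most $1/\nu^2$ times. ∎

Since $Pw^*=w^*$, the function $\bar f$ also describes $\eta$-bounded noise. The next lemma is proved in Appendix B. Let $\Lambda=(\alpha+2\sqrt\alpha)\sup|g|$.

**Lemma 3.** *Fix $\alpha,L,\nu,\delta$, and let $P$ be as in Lemma 2. Take $K$ large enough and then $d$ large enough. With probability at least $1-\delta$, every step of every program satisfies*
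$$|V_k|\le\Lambda,\qquad |PN|\le\nu,\qquad |N|^2\le\alpha\,\mathbb E\,g(y,u\cdot x)^2+\nu,$$
*where $u=c_km_k$ and $N=V_k-\alpha\,\mathbb E[g(y,u\cdot x)x]$. Both expectations are over a fresh example.*

For $\omega\in[1/2,1]$, define the inner product
$$\langle u,u'\rangle_\omega=\omega\,Pu\cdot Pu'+P^\perp u\cdot P^\perp u'.$$
The *coordinates* of a vector $m$ are
$$s=m\cdot w^*,\qquad p=|Pm-sw^*|,\qquad \tau=|P^\perp m|.$$
Its *shape* is the triple of coordinates of $m/|m|$. We only consider $s>0$. If $m$ has angle $\psi$, then its angle $\psi_\omega$ in the new inner product satisfies $\tan^2\psi_\omega=(p^2+\tau^2/\omega)/s^2$. Hence
$$\tan\psi\le\tan\psi_\omega\le\sqrt2\tan\psi. \tag{2}$$

Let $m$ be a unit vector, and let $\rho m$ be the $\omega$-orthogonal projection of $w^*$ onto its span, so that $\rho>0$. Put $r=w^*-\rho m$ and $D=\omega Pr+P^\perp r$. Then $V\cdot D=\langle V,r\rangle_\omega$ for all $V$, and in particular $m\cdot D=0$. For independent standard normals $U=w^*\cdot x$, $\zeta$ and $\xi$, we can write
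$$m\cdot x=sU+p\zeta+\tau\xi,\qquad D\cdot x=\omega U-\omega\rho(sU+p\zeta)-\rho\tau\xi .$$
We call the shape *$\omega$-improvable* if, for some $c>0$,
$$\Gamma:=\inf_b\Big\{\alpha\,\mathbb E\big[g(y,c\,m\cdot x)\,D\cdot x\big]-\rho\tau\sqrt{\alpha\,\mathbb E\,g(y,c\,m\cdot x)^2}\Big\}>0. \tag{3}$$
The infimum is over labels with $\mathbb E[y\mid U,\zeta,\xi]=b(U,\zeta)\operatorname{sign}U$ and $\beta\le b\le1$. This condition involves neither $d$ nor the actual noise.

**Lemma 4.** *Let $0<\theta<\theta'<\pi/2$, and suppose that every shape with angle in $[\theta,\theta']$ is $\omega$-improvable. There is a constant $T$ such that the following holds on the event of Lemma 3, for all large $L$ and small $\nu$. Suppose a program of length at most $L-T$ has an output with norm in $[1/2,2]$ and acute angle $\psi$, where $\sqrt2\tan\psi\le\tan\theta'$. Then it can be extended by at most $T$ steps so that its output has norm in $[1/2,2]$ and angle at most $\theta$.*

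*Proof.* Because $g$ is bounded and Lipschitz, the expression in (3) is continuous in the shape and in $c$, uniformly in $b$. By compactness, there are $\gamma>0$ and finitely many scales $c$ such that every shape with angle in $[\theta,\theta']$ has $\Gamma\ge3\gamma$ at one of them.

Suppose the current output $m_k$ has norm in $[1/2,2]$ and angle in $[\theta,\theta']$, and put $m=m_k/|m_k|$. For large $L$, some grid value $c_k$ gives $\Gamma\ge2\gamma$ at scale $c=c_k|m_k|$. Since $|D|\le1$ and $|P^\perp D|=\rho\tau$, Lemma 3 gives
$$V_k\cdot D\ge\alpha\,\mathbb E[g\,D\cdot x]-\rho\tau\sqrt{\alpha\,\mathbb Eg^2+\nu}-\nu .$$
Both integrands are affine in $y$, with coefficients that depend on $m\cdot x$ and $D\cdot x$. By Lemma 2, replacing $f$ with $\bar f$ changes their expectations by $O(\nu)$. Averaging $\bar f$ over the directions other than $U$ and $\zeta$ gives a label allowed in (3). Thus $\langle V_k,r\rangle_\omega\ge\gamma$ for small $\nu$.

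The vector $m'=\rho m+(\gamma/\Lambda^2)V_k$ therefore satisfies
$$|w^*-m'|_\omega^2\le|r|_\omega^2-\gamma^2/\Lambda^2 .$$
Since $|r|_\omega^2=\omega\sin^2\psi_\omega$, the angle of $m'$ is acute and $\sin^2\psi_\omega$ has dropped by at least $\gamma^2/\Lambda^2$. The same inequality bounds $|m'|$ below by a constant. So $m'/|m'|$ is a combination of $m_k$ and $V_k$ with bounded coefficients. For large $L$, rounding these to the grid keeps half of the drop and leaves the norm in $[1/2,2]$.

By (2), the angle stays at most $\theta'$ throughout. After at most $T=\lceil2\Lambda^2/\gamma^2\rceil$ steps it must be at most $\theta$. ∎

We now study condition (3). Fix a shape with angle $\psi\in(0,\pi/2)$ and a scale $c$. From here on, $(s,p,\tau)$ denote the coordinates of the *rescaled* vector $cm$. Set
$$\mu=sU+p\zeta,\qquad X=\mu+\tau\xi,\qquad v=\mathbb EX^2,\qquad t=\sqrt v\tan\psi .$$
Then $s=\sqrt v\cos\psi$ and $p^2+\tau^2=v\sin^2\psi$. Also $U=(\cos\psi/\sqrt v)(X+tZ)$ for a standard normal $Z$ independent of $X$. The functions $M$, $h$ and $g$ are evaluated at $X$ unless stated otherwise. Put
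$$\Delta=\frac{2c}{\rho}\,D\cdot x=\lambda U-2\omega\mu-2\tau\xi .$$
Since $m\cdot D=0$, the variable $\Delta$ is independent of $X$, which gives
$$\lambda s=2\omega v+2(1-\omega)\tau^2. \tag{4}$$
Finally, define
$$Q=\inf_b\ \mathbb E[g\Delta-g^2].$$
The inequality $2\tau\sqrt{\alpha\mathbb Eg^2}\le\tau^2+\alpha\mathbb Eg^2$ shows that
$$\alpha Q>\tau^2\quad\Longrightarrow\quad\text{the shape is $\omega$-improvable.} \tag{5}$$

The next lemma splits $Q$ into its value under random noise and the damage done by the adversary. Write $\bar h(\mu)=\mathbb E_\xi\,h(\mu+\tau\xi)$ and $E(t)=\mathbb E[h(X)M'(X/t)]$. Note that $E(t)\ge E(1)=J(v)$ for $t\ge1$.

**Lemma 5.** *We have $Q=Q_0-\mathrm{Dam}$, where $\mathrm{Dam}=(1-\beta)\,\mathbb E(-\Theta\operatorname{sign}U)_+$ and*
$$\Theta=\big(\lambda U-(2\omega-1)\mu\big)\bar h(\mu)+(1-\tau^2)\,\bar h'(\mu). \tag{6}$$
*The value under random noise is*
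$$Q_0=J(v)+\int_1^t\mathbb E\Big[h\,M'(X/u)\Big(1-\frac{X^2}{vu^2}\Big)\Big]du+\Big(\kappa-t-\frac1t\Big)E(t),\qquad \kappa=2\omega t+\frac{2(1-\omega)\tau^2}{t\cos^2\psi}. \tag{7}$$

*Proof.* By Lemma 1(a),
$$g\Delta-g^2=y\,(h\Delta+h'+Xh)-Mh\Delta-h^2(1+M^2).$$
The term $Mh\Delta$ has mean zero. Gaussian integration by parts gives $\mathbb E_\xi[\tau\xi h]=\tau^2\bar h'$, so the coefficient of $y$ averages over $\xi$ to $\Theta$. Therefore
$$\mathbb E[g\Delta-g^2]=\mathbb E[b\,\Theta\operatorname{sign}U]-\mathbb E[h^2(1+M^2)].$$
The minimizing $b$ equals $1$ where $\Theta\operatorname{sign}U<0$ and $\beta$ elsewhere. This proves the first claim.

Now let $b\equiv\beta$. Then $\mathbb E[y\mid X]=M(X/t)$ and $\mathbb E[yZ\mid X]=M'(X/t)$. By (4),
$$\mathbb E[\Delta Z]=\frac{\mathbb E[\Delta U]}{\sin\psi}=\frac{\lambda-2\omega s}{\sin\psi}=\kappa,$$
so $\Delta-\kappa Z$ is independent of $(X,Z)$. Hence $Q_0=R(t)+(\kappa-t-1/t)E(t)$, where
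$$R(t)=(t+1/t)E(t)+\mathbb E[(h'+Xh)M(X/t)]-\mathbb E[h^2(1+M^2)].$$
Regard $R$ as a function of $t$ with $v$ fixed. We have $R(1)=2J(v)-\mathbb E[h^2(1-M^2)]=J(v)$. Integration by parts gives $\mathbb E[h'M(X/t)]+E(t)/t=\mathbb E[XhM(X/t)]/v$. So, up to a term that does not depend on $t$,
$$R(t)=tE(t)+(1+1/v)\,\mathbb E[XhM(X/t)].$$
Since $M''(z)=-zM'(z)$,
$$\frac{d}{dt}\,tE(t)=\mathbb E\big[hM'(X/t)(1+X^2/t^2)\big]. \tag{8}$$
It follows that $R'(t)=\mathbb E[hM'(X/t)(1-X^2/(vt^2))]$, which proves (7). ∎

For $\omega=1/2$ and $\tau=1$, equation (6) reads $\Theta=\lambda U\bar h(\mu)$, so there is no damage at all. For other parameters, we bound the damage by a multiple of the squared bias $p^2$.

**Lemma 6.** *Suppose that $0<\tau\le1$, and that $\omega=1$ or $\beta\le1/2$. Put*
$$A=1+\tau^2,\qquad B=A+p^2,\qquad \ell=2\omega-2\tau^2/A,\qquad \lambda'=\lambda-\ell sA/B.$$
*Then $\lambda'\ge2\tau^2\sqrt v/A$, and*
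$$\mathrm{Dam}\le\frac{\beta\,\ell^2p^2A}{2\pi(1+\beta)\,\lambda'B^{3/2}} .$$

*Proof.* By (4) and $s\le\sqrt v$, we have $\lambda\ge2\omega\sqrt v$. Hence $\lambda'\ge(2\omega-\ell)\sqrt v$, which is the first claim.

If a function is odd and nonnegative on $[0,\infty)$, its mean under $N(\mu,\tau^2)$ has the sign of $\mu$. By Lemma 1(a), this applies to both
$$A\bar h'+\mu\bar h=2\,\mathbb E_\xi[Mh^2]\qquad\text{and}\qquad \mu\bar h-(1-\tau^2)\bar h'=2\,\mathbb E_\xi[(X-Mh)h].$$
Write $\Theta=\bar h(\mu)(\lambda U-\tilde\ell(\mu)\mu)$. The first identity gives $\tilde\ell\le\ell$. If $\omega=1$, the second gives $\tilde\ell\ge0$. If $\beta\le1/2$, then $\mu\bar h'\le0$, and again $\tilde\ell\ge0$.

Next, $h\le2\beta\varphi/(1-\beta^2)$. Convolving this bound with $N(0,\tau^2)$, we obtain
$$\mathrm{Dam}\le\frac{2\beta}{1+\beta}\ \mathbb E\Big[A^{-1/2}\varphi(\mu/\sqrt A)\,\big((\ell\mu-\lambda U)\operatorname{sign}U\big)_+\Big].$$
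Absorb the weight $A^{-1/2}\varphi(\mu/\sqrt A)$ into the measure. Then $U$ has unnormalized density $\varphi(U)B^{-1/2}\varphi(sU/\sqrt B)\le1/(2\pi\sqrt B)$. Given $U$, the variable $\mu$ is normal with mean $sAU/B$ and variance $p^2A/B$. Thus $\ell\mu-\lambda U=Y-\lambda'U$, where $Y$ is a centered normal that is independent of $U$ and has variance $\ell^2p^2A/B$. The lemma follows from
$$\int\big((Y-\lambda'U)\operatorname{sign}U\big)_+\,dU=\frac{Y^2}{2\lambda'}.\qquad∎$$

**Lemma 7.** *A shape with angle $\psi\in(0,\pi/2)$ is $\omega$-improvable in each of the following cases:*

1. *$\omega=1/2$ and $\alpha J_\infty\tan\psi>1$;*
2. *$\omega=1$, $\alpha>\alpha^*(\psi)$ and $\cos^2\psi\le2\beta(1+\beta)$;*
3. *$\beta\le1/2$, $\omega=\frac12+\frac34\beta$, $\alpha>\alpha^*(\psi)$ and $\tan^2\psi\le\beta$.*

*Proof.* Suppose first that $\tau=0$. Then $D\cdot x$ is a positive multiple of $Z$, and for every $b$,
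$$\mathbb E[gZ]=\mathbb E[b\operatorname{sign}(X+tZ)\,hZ]\ge\mathbb E\big[h\,(\beta|Z|-2|X|/t)\big].$$
As $c\to\infty$ we have $t\to\infty$, while $\mathbb E[h|X|]/\mathbb Eh$ stays bounded. So (3) holds for large $c$.

Now assume $\tau>0$. We verify (5) in each case. Put $q=\cos^2\psi$ and $v_0=\cot^2\psi$. By Lemma 1(b),
$$J(v_0)\ge J_0:=\frac{2\beta^2\sin\psi}{\pi\sqrt{1+q}} .$$

*Case 1.* Choose the scale so that $\tau=1$. Then $\mathrm{Dam}=0$, $t\ge1$ and $\kappa=t+1/t+t/v$. By (7) and (8),
$$Q=\Big(1+\frac1v\Big)\Big(J(v)+\int_1^tE(u)\,du\Big)\ge\Big(1+\frac1v\Big)\,t\,J(v)\ge J_\infty\tan\psi .$$
The last step is Lemma 1(b). Hence $\alpha Q>1=\tau^2$.

*Case 2.* Choose the scale so that $v=v_0$. Then $t=1$ and $\kappa=2$, so $Q_0=J(v_0)$. Also $p^2+\tau^2=q$, $s=q/\sin\psi$ and $\lambda=2/\sin\psi$. In Lemma 6 we therefore have
$$B=1+q,\qquad \ell=2/A,\qquad \lambda'=\frac{2}{(1+q)\sin\psi}.$$
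Since $A\ge1$,
$$\mathrm{Dam}\le\frac{\beta p^2\sin\psi}{\pi(1+\beta)\sqrt{1+q}}=\frac{J_0\,p^2}{2\beta(1+\beta)}\le\frac{J(v_0)\,p^2}{q}.$$
Hence $Q\ge J(v_0)\tau^2/q=\tau^2/\alpha^*(\psi)$, and $\alpha Q>\tau^2$.

*Case 3.* Choose the scale so that $\tau^2=q$. Then
$$t\ge1,\qquad v=t^2v_0\ge2,\qquad p^2=q(t^2-1),\qquad \kappa-t-\tfrac1t=\tfrac32\beta\big(t-\tfrac1t\big).$$
Weight the law of $X$ by $h(X)M'(X/u)$. The result is $N(0,u^2)$ reweighted by a function that decreases in $|X|$, so its normalized second moment is at most $u^2$. The integrand in (7) is thus at least $(1-1/v)E(u)\ge(1-1/v)J(v)$. This gives
$$Q_0\ge J(v)\Big(t-\frac{t-1}{v}+\frac{3\beta}2\Big(t-\frac1t\Big)\Big).$$
We have $(t-1)/v\le(t-1/t)/(2v_0)\le\frac\beta2(t-1/t)$, and $tJ(v)\ge J(v_0)$ by Lemma 1(b). Therefore
$$Q_0\ge J(v_0)\big(1+\beta(1-t^{-2})\big). \tag{9}$$

In Lemma 6 we now have
$$A=1+q,\qquad B=1+qt^2,\qquad \ell=\frac{3\beta}2+\frac{1-q}{1+q}\le2\beta,\qquad \lambda'\ge\frac{2q}{1+q}\cdot\frac{t\sqrt q}{\sin\psi}.$$
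Since $q\ge1/2$, the function $t/(1+qt^2)^{3/2}$ decreases for $t\ge1$. Consequently
$$\mathrm{Dam}\le\frac{\beta\ell^2(1-t^{-2})\sqrt{1+q}\,\sin\psi}{4\pi(1+\beta)\sqrt q}=J_0\,(1-t^{-2})\,\frac{\ell^2(1+q)}{8\beta(1+\beta)\sqrt q}\le\beta J_0\,(1-t^{-2}).$$
The last step uses $(1+q)/\sqrt q\le2/\sqrt q\le2(1+\beta)$. Together with (9), this gives $Q\ge J(v_0)=\tau^2/\alpha^*(\psi)$, and again $\alpha Q>\tau^2$. ∎

**Lemma 8.** *For every $\sigma>0$ there are constants $H$ and $n_0$ such that, with probability at least $1-\delta$, the output $\hat w$ satisfies $\hat w\cdot w^*\ge u\cdot w^*-4\sigma$ for every candidate $u$ in Step 3.*

*Proof.* Let $e=(u-u')/|u-u'|$, and choose $H$ so that $\Phi(-H\sigma)\le\beta/4$. If $(u-u')\cdot w^*\ge2\sigma$, then $e\cdot w^*\ge\sigma$, and
$$\mathbb E[y\mid e\cdot x\ge H]\ge\beta-2\Phi(-H\sigma)\ge\beta/2.$$
The case $(u-u')\cdot w^*\le-2\sigma$ is symmetric. The event $e\cdot x\ge H$ has constant probability, and there are constantly many pairs. So constantly many examples decide correctly every pair whose correlations with $w^*$ differ by at least $2\sigma$. A candidate with the most wins beats every other candidate, either directly or through one intermediary. It is therefore within $4\sigma$ of the best. ∎

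**Proof of Theorem 1.** Each hypothesis remains true if $\alpha$ and $\theta$ are decreased slightly. This leaves room for the validation examples and for the loss in Lemma 8. Apply Lemmas 3 and 8 with $\delta/2$. It then suffices to exhibit, on the event of Lemma 3, one program whose output has angle at most $\theta$.

The first step is Average. Since $m_0=0$, Lemma 3 gives
$$V_0\cdot w^*\ge\alpha h(0)\beta\,\mathbb E|U|-\nu=2\alpha\beta^2/\pi-\nu,\qquad |V_0|\le\Lambda .$$
So a grid multiple of $V_0$ has norm in $[1/2,2]$ and angle at most some constant $\theta_1<\pi/2$. We may assume $\theta_1>\theta$. Define $\theta'$ by $\tan\theta'=\sqrt2\tan\theta_1$.

In parts 1 and 2, the corresponding case of Lemma 7 applies to all angles in $[\theta,\theta']$, because $\alpha^*$ is decreasing. Lemma 4 finishes the proof.

In part 3 we may assume $\beta\le1/2$, since otherwise part 2 applies. Define $\theta_2$ by $\tan\theta_2=\tan\theta/\cos^2\theta$. By (1), $\alpha J_\infty\tan\theta_2>1$, so the argument for part 1 gives a program that reaches angle $\theta_2$. Moreover,
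$$2\tan^2\theta_2=2\tan^2\theta\,(1+\tan^2\theta)^2\le\tfrac23\beta\,(7/6)^2<\beta .$$
We extend this program using Lemma 4 with $\tan^2\theta'=\beta$ and case 3 of Lemma 7.

The numbers of steps do not depend on $L$, $\nu$, $K$, $d$ or the noise. We may thus choose $L$ and $\nu$ first, then $K$, and finally $d_0$. ∎

## 4 Fewer Examples Do Not Suffice

The matching lower bound already holds for random noise and is due to Barbier et al. We state the special case of their result that we need and translate it into our notation.

Let $f:\mathbb R\to[-1,1]$ be an odd step function, and let $G$ be standard normal. Put $f_q(u)=\mathbb Ef(u+\sqrt{1-q}\,G)$ and $\mathcal I(z)=\frac12[(1+z)\ln(1+z)+(1-z)\ln(1-z)]$. For $0\le q<1$, define
$$\mathcal F_f(q)=\tfrac12\big(q+\ln(1-q)\big)+\alpha\,\mathbb E\,\mathcal I\big(f_q(\sqrt q\,G)\big).$$

**Fact** ([BKM+19], overlap theorem for a Gaussian prior). *Draw $W\sim N(0,I_d/d)$ and $\alpha d$ Gaussian examples with $\mathbb E[y\mid x]=f(W\cdot x)$. Let $W'$ be a sample from the posterior. If $\mathcal F_f$ has a unique maximizer $q_f$, then $|W\cdot W'|\to q_f$ in probability as $d\to\infty$.*

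With $w^*=W/|W|$, it follows that every unit-vector estimator $\hat w$ satisfies
$$\Pr[\hat w\cdot w^*\ge c]\to0\qquad\text{for all }c>\sqrt{q_f}. \tag{10}$$
Indeed, suppose this probability is at least $\delta>0$ along a subsequence. Draw $k$ independent posterior samples and normalize them. By Jensen's inequality, with probability at least $\delta^k$ they all have correlation at least $c$ with $\hat w$. Their mean then has squared norm at least $c^2$. By the Fact, this squared norm is at most $q_f+1/k+o(1)$ with high probability, which is a contradiction for large $k$.

**Theorem 2.** *Let $w^*$ be uniformly random and let $\alpha<\alpha^*(\theta)$. Under random classification noise of rate $\eta$, every learner with $\alpha d$ examples reaches angle at most $\theta$ with probability $o(1)$.*

*Proof.* Take $f=\beta\operatorname{sign}$ and $v=q/(1-q)$, so that $f_q(\sqrt qG)=M(\sqrt vG)$. The function $\chi=\mathcal I\circ M$ satisfies $\chi''=j-z\chi'$. Integration by parts under $N(0,v)$ gives $(1+v)\,\mathbb E\chi''=J(v)$. Since $\frac{d}{dv}\mathbb E\chi=\frac12\mathbb E\chi''$, we get
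$$\mathcal F_f'(q)=\frac{\alpha J(q/(1-q))-q}{2(1-q)}. \tag{11}$$
The numerator is strictly decreasing. So the unique maximizer is $q_f=\cos^2\psi$, where $\alpha^*(\psi)=\alpha$. As $\psi>\theta$, the theorem follows from (10). ∎

## 5 The Equivalence Does Not Extend to Excess Error

With $\alpha^*(\theta)d$ examples and random noise, the optimal excess error tends to $\beta\theta/\pi$ [BKM+19]. An adversary can force a larger value by cleaning a thin band around the target. This tells the learner almost nothing, but it raises the price of mistakes inside the band.

**Theorem 3.** *For all $0<\eta<1/2$ and $0<\theta<\pi/2$, there is $c>0$ with the following property. For every learner that outputs a halfspace from $\alpha^*(\theta)d$ examples, there is a distribution with $\eta$-bounded noise on which its excess error is at least $\beta\theta/\pi+c$, with probability $1-o(1)$.*

*Proof.* Let $\alpha=\alpha^*(\theta)$ and $q^*=\cos^2\theta$. For small $a\ge0$, set
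$$f^a(u)=\big(\beta+(1-\beta)\mathbf 1_{|u|\le a}\big)\operatorname{sign}u,$$
and write $\mathcal F_a$ for its potential. For every $W$, the function $f^a(W\cdot x)$ describes $\eta$-bounded noise.

We have $\mathbb E|f^a(G)-f^0(G)|=O(a)$, and $\mathcal I$ is uniformly continuous on $[-1,1]$. So $\mathcal F_a-\mathcal F_0\to0$ uniformly as $a\to0$, and all maximizers of $\mathcal F_a$ tend to $q^*$. With $\varphi_{1-q}$ denoting the density of $N(0,1-q)$,
$$f^a_q(u)-f^0_q(u)=(1-\beta)\int_0^a\big(\varphi_{1-q}(u-z)-\varphi_{1-q}(u+z)\big)\,dz .$$
For $q$ near $q^*$, this difference and its first two derivatives in $(u,q)$ are uniformly $O(a^2)$. Since $|f^0_q|\le\beta<1$, it follows that $\mathcal F_a-\mathcal F_0=O(a^2)$ in $C^2$ near $q^*$. By (11), $\mathcal F_0''(q^*)<0$. Hence, for small $a$, $\mathcal F_a$ has a unique maximizer, equal to $q^*+O(a^2)$. By (10), the learner's angle is at least $\theta-O(a^2)$ with probability $1-o(1)$.

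A halfspace $w$ of angle $\psi$ has excess error
$$\frac{\beta\psi}\pi+(1-\beta)\Pr\big[\,|W\cdot x|\le a,\ \operatorname{sign}(w\cdot x)\ne\operatorname{sign}(W\cdot x)\big],$$
which increases with $\psi$. We have $|W|\to1$. At $\psi=\theta-O(a^2)$, the conditional probability of disagreement in the band tends to $1/2$ as $a\to0$. The excess error is therefore at least
$$\beta\theta/\pi+(1-\beta)\varphi(0)\,a-o(a).$$
Fix a small enough $a$, and then fix $W$ by averaging. ∎

## 6 Conclusions

Under the uniform distribution in high dimension, accurately recovering a linear separator takes the same number of examples under bounded noise as under random noise, and a linear-time algorithm achieves this number.

The exact answer remains open for $\eta>(3-\sqrt3)/4\approx0.317$ at the intermediate angles not covered by parts 2 and 3 of Theorem 1. A formal second-order calculation, which we have not made rigorous, suggests that such a window is real. For small $\beta$, the adversary appears to gain by imitating a slightly rotated separator once $\sin^2\theta\cos^2\theta$ exceeds about $2\beta$. If so, both of our conditions have the right order in $\beta$. It would also be valuable to replace the enumeration of programs with a single practical iteration.

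## Appendix A: Properties of the Weights

**Proof of Lemma 1.** (a) The identity follows from $M''=-zM'$. Let $e=2\Phi-1$, and for $z>0$ put
$$F(z)=1-e^2-\frac{3ee'}{2z},\qquad k(z)=e-ze'-\frac{z^2e}3 .$$
Then $F'=3e'k/(2z^2)$. We have $k(0)=0$, and $k'=\frac{2z}3(ze'-e)\le0$ by concavity of $e$ on $[0,\infty)$. So $F$ decreases to its limit $0$ at infinity, and $F\ge0$. Therefore
$$Mh=\frac{\beta^2ee'}{1-\beta^2e^2}\le\frac23\beta^2z .$$
Finally, $h'/h=-z+2Mh$, which is negative for $z>0$ when $\beta\le1/2$.

(b) For $z\ge0$ we have $j'/j=-2z+2Mh\le-2z/3$. So both $j$ and $j(z)\exp(z^2/3)$ decrease in $|z|$. In particular, $J$ is decreasing. Next,
$$\sqrt v\,J(v)=\frac1{\sqrt{2\pi}}\int j(z)\exp\big(-z^2/(2v)\big)\,dz,$$
which increases to $J_\infty$. The functions $j(z)\exp(z^2/3)$ and $\exp(-z^2/(2v))$ both decrease in $|z|$, so they are positively correlated under $N(0,3/2)$. This gives
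$$\sqrt v\,J(v)\ge J_\infty\Big(1+\frac3{2v}\Big)^{-1/2}\ge\frac{J_\infty}{1+1/v}.$$
The remaining bound follows from $j\ge M'^2=4\beta^2\varphi^2$. ∎

## Appendix B: Proof of the Cross-Fitting Lemma

**Proof of Lemma 3.** Let $\mathbf X$ be the $n\times d$ data matrix, and let $\mathbf X_l$ be the block of fold $l$. We use the standard fact that an $n_1\times n_2$ Gaussian matrix has operator norm at most $\sqrt{n_1}+\sqrt{n_2}+z$, except with probability $\exp(-z^2/2)$. Each $V_k$ equals $\mathbf X^\top z/d$ for a vector $z$ with entries bounded by $\sup|g|$. So $|V_k|\le\Lambda$ for all programs with probability $1-o(1)$.

The number of programs does not depend on $K$ or $d$. By Markov's inequality and a union bound, it suffices to fix one step of one program and show that
$$\mathbb E|PN|+\mathbb E\big|\,|N|^2-\mathcal H(u)\big|=O(K^{-1/2})+o(1). \tag{12}$$
Here we write
$$\mathcal G(w)=\alpha\,\mathbb E[g(y,w\cdot x)x],\qquad \mathcal H(w)=\alpha\,\mathbb E\,g(y,w\cdot x)^2 .$$
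Both maps are bounded and Lipschitz with constants independent of $d$. For $\mathcal G$, this follows by testing against unit vectors. Constants in $O(\cdot)$ are independent of $K$, $d$ and the noise, and $o(1)$ refers to $d\to\infty$ with $K$ fixed. Bounds $O(\cdot)$ on random quantities hold in $L^r$ for every fixed $r$.

*Step 1: stability.* We claim that for all $l\in S\subseteq[K]$,
$$|m_k(S)-m_k(S\setminus l)|=O(K^{-1/2}). \tag{13}$$
We use induction on $k$, the case $k=0$ being trivial. Write $V_k(S)-V_k(S\setminus l)=\mathbf X^\top z/d$. The $n/K$ entries of $z$ in fold $l$ are bounded. For $i$ in another fold $l'\in S$,
$$|z_i|\le O(1)\,\big|x_i\cdot\big(m_k(S\setminus l')-m_k(S\setminus\{l,l'\})\big)\big| .$$
The vector $x_i$ is independent of this difference, so $z_i=O(K^{-1/2})$. Minkowski's inequality gives $|z|^2=O(d/K)$. Hölder's inequality and the bound on $\|\mathbf X\|$ then give (13) for $k+1$.

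*Step 2: decomposition into folds.* Let $u_l=c_km_k([K]\setminus l)$ and $u_{ll'}=c_km_k([K]\setminus\{l,l'\})$. Define
$$N_l(w)=\frac1d\sum_{i\in I_l}g(y_i,w\cdot x_i)\,x_i-\frac{\mathcal G(w)}K .$$
By (13), $N=\sum_lN_l(u_l)+O(K^{-1/2})$.

For fixed $w$, we have $N_l(w)=\frac1d\sum_{i\in I_l}\xi_i$, where the $\xi_i$ are i.i.d. centered vectors whose covariance has operator norm $O(1)$. So whenever the pair $(w,e)$ is independent of fold $l$,
$$\mathbb E\,(e\cdot N_l(w))^2=O\big(\mathbb E|e|^2/d\big). \tag{14}$$
Applying this to an orthonormal basis of the range of $P$ bounds the first term of (12).

*Step 3: diagonal terms.* Condition on $u_l$ and expand $|N_l(u_l)|^2=d^{-2}\sum_{i,i'}\xi_i\cdot\xi_{i'}$. The sum of the terms with $i\ne i'$ has mean zero and variance $O(n^2d/d^4)=o(1)$. The sum of the terms with $i=i'$ has variance $O(nd^2/d^4)=o(1)$. Its mean is $\mathcal H(u_l)/K+o(1)$, because $|x|^2/d\to1$ in $L^2$. By (13),
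$$\sum_l|N_l(u_l)|^2=\mathcal H(u)+O(K^{-1/2})+o(1)\quad\text{in }L^1 .$$

*Step 4: cross terms.* For $l\ne l'$, put $E_{ll'}=N_l(u_l)-N_l(u_{ll'})$. Then
$$N_l(u_l)\cdot N_{l'}(u_{l'})=E_{ll'}\cdot E_{l'l}+N_l(u_{ll'})\cdot N_{l'}(u_{l'})+N_l(u_l)\cdot N_{l'}(u_{ll'})-N_l(u_{ll'})\cdot N_{l'}(u_{ll'}).$$
Each of the last three terms is $o(1)$ in $L^2$ by (14). As in Step 1,
$$E_{ll'}=\mathbf X_l^\top z/d+O(K^{-3/2}),\qquad E_{l'l}=\mathbf X_{l'}^\top z'/d+O(K^{-3/2}),$$
where $|z|$ and $|z'|$ are $O(\sqrt d/K)$.

The restriction of $\mathbf X_l$ to the row space of $\mathbf X_{l'}$ is a Gaussian matrix with both sides at most $n/K$. Hence $\|\mathbf X_l\mathbf X_{l'}^\top\|=O(d/\sqrt K)$, and $E_{ll'}\cdot E_{l'l}=O(K^{-5/2})$. Summed over fewer than $K^2$ pairs, the cross terms contribute $O(K^{-1/2})+o(1)$ in $L^1$.

Steps 3 and 4 show that $|\sum_lN_l(u_l)|^2=\mathcal H(u)+O(K^{-1/2})+o(1)$ in $L^1$. Together with Step 2, this proves (12). ∎
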